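\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Semiconcavity, Resonance and the Rate of the Sinkhorn Algorithm for the Schr\"odinger Bridge with Regime Switching}
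\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sinkhorn algorithm for the Schr\"odinger bridge of a regime-switching diffusion with state-dependent coefficients, noise level $\eps$, and marginals that need not have compact support. We first prove a semiconcavity estimate for the coupled Hamilton--Jacobi--Bellman system, uniformly in $\eps$ and in the switching rates. We then prove exponential convergence in relative entropy. The number of iterations needed to halve the error lies between $1/\Gamma$ and $1/(\eps\Gamma)$, up to constants, where $\Gamma$ is the smallest mass that the bridge sends across a cut of the regimes. If no nontrivial partial sum of the initial regime weights equals a partial sum of the terminal ones, this gives the optimal order $1/\eps$. Otherwise the algorithm can be exponentially slow, and for compact supports we identify the exact exponent. A correction with one scalar per regime restores the order $1/\eps$ for all weights. The same order holds without correction when the terminal regime is not observed.
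\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the law of a process that has two prescribed endpoint marginals and is as close as possible, in relative entropy, to a reference process \cite{Leonard}. It is usually computed by the Sinkhorn algorithm. Two questions about this algorithm have received particular attention: whether it converges exponentially when the marginals have unbounded support, and how its rate deteriorates when the noise of the reference process is small.

We consider these questions for the multi-regime problem introduced in \cite{ZC}. The state space is $E=\R^d\times\I$ with $\I=\{1,\dots,m\}$, and the reference process $Z_t=(X_t,I_t)$ follows
\begin{equation}\label{eq:ref}
\left\{
\begin{aligned}
&dX_t=b_{I_t}(t,X_t)\,dt+\sqrt\eps\,\sigma_{I_t}(t,X_t)\,dW_t,\\
&\mathbb P(I_{t+h}=j\mid I_t=i,\ X_t=x)=\lambda_{ij}(t,x)h+o(h),\qquad j\ne i .
\end{aligned}\right.
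\end{equation}
The bridge is determined by an entropic optimal transport (EOT) problem on $E\times E$, whose cost $c$ is minus the logarithm of the transition density.

Eichinger, Kazeykina, Ren and Wang \cite{EKRW} proved that the Sinkhorn algorithm for this problem converges exponentially in relative entropy when the marginals have compact support. They assume that the transition density is $C^2$ and positive, and verify this for constant coefficients. Their proof follows the semiconcavity method of \cite{CCGT} inside each regime. The exchange of mass between regimes is controlled through Hilbert's projective metric \cite{Eckstein}, which gives a rate that is exponentially small in $1/\eps$. They leave open whether the solutions of the underlying coupled system have semiconcavity properties. Thus neither of the two benefits of the semiconcavity method, unbounded supports and polynomial dependence on $\eps$, was available with regime switching.

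In this paper we obtain the following results.
\begin{enumerate}
\item The value functions of the coupled system, and in particular $\eps c$, satisfy semiconcavity and gradient bounds that are uniform in the noise and in the switching rates (Theorem~\ref{thm:sc}). The opposite Hessian bound, which \cite{CCGT} requires of the potentials, fails even for Brownian dynamics and strongly log-concave components (Example~\ref{ex:fail}).
\item Nevertheless, the algorithm converges exponentially for every $\eps$ and for a large class of non-compact marginals. Up to a factor $\eps$, its rate is the conductance $\Gamma$ of the $m\times m$ matrix of regime transitions under the bridge (Theorems~\ref{thm:stab} and~\ref{thm:exp}).
\item The regime weights decide whether a fast rate is guaranteed. If they have no common nontrivial partial sum, the rate is at least of the optimal order $\eps$, even when switching is exponentially rare. If they have one, the rate can be exponentially small (Corollary~\ref{cor:dich}). For compact supports we compute the exponent. It is positive exactly when the limiting Kantorovich potentials are not unique (Theorem~\ref{thm:arr}).
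\item Adding to each iteration a convex minimization in at most $m-1$ real variables gives a rate of order $\eps$ for all weights (Theorem~\ref{thm:corr}).
\end{enumerate}

Let us compare these statements with the closest work. Exponential convergence for unbounded costs was proved for quadratic costs under convexity assumptions on the marginals \cite{CDG}, and for general costs when the tails of the marginals dominate the growth of the cost \cite{Eckstein,ADM}. The results of \cite{ADM} cover finite mixtures, but for Gaussian tails and a cost of order $|x-y|^2/\eps$ their domination condition excludes small $\eps$. Rates polynomial in $\eps$ were obtained in \cite{CDV,CCGT}, and \cite{CDV} shows that the order $\eps$ cannot be improved. These two works assume that one marginal has convex support or satisfies a Talagrand inequality. Both conditions force its support to be connected, and so exclude a marginal that charges two regimes. At the other extreme, the small-noise dynamics of the algorithm on finite spaces is described in \cite{Wang}.

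Our condition on the weights is the classical non-degeneracy condition of the transportation problem. It was used in \cite{SHM} to prove uniqueness of Kantorovich potentials on disconnected supports; see also \cite{Ford}. The potentials selected in Theorem~\ref{thm:arr} are an analogue of the centroid of \cite{CSM} and of the max-balanced scalings of \cite{SS}. The correction step is in the spirit of aggregation methods for Markov chains \cite{KMS}. A Newton correction of the slow modes of the Sinkhorn algorithm was proposed in \cite{CGV}.

For a single regime, logarithmic derivative bounds like those of Theorem~\ref{thm:sc} go back to Sheu \cite{Sheu} and Hamilton \cite{Hamilton}. Li--Yau inequalities for systems in which all components have the same diffusion are proved in \cite{KZ}. Our proof uses the logarithmic transform and the perturbation of optimal controls \cite{FS}, with a time change as in \cite{BCQ}.

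From \cite{CCGT} we take two ideas: the entropy between conditional laws is used as a transport cost, and convergence is deduced from stability. The new step is to bound this transport cost without any Hessian bound on the potential. We transport along a Moser flow \cite{Moser}, for which the potential is eliminated by an integration by parts (Lemma~\ref{lem:transport}).

Section~\ref{sec:main} describes the setting and states the results. Section~\ref{sec:sc} proves the semiconcavity estimate. Section~\ref{sec:stab} proves the stability and convergence theorems, and Section~\ref{sec:arr} treats resonant weights. The Appendix verifies our assumption on the marginals for three families of measures.

\section{Regime-Switching Diffusions and Schr\"odinger Bridge}\label{sec:main}

\subsection{Preliminaries}

Fix $T>0$. We make the following assumption on \eqref{eq:ref} throughout, and write $a_i=\sigma_i\sigma_i^\top$.

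\begin{assumption}\label{as:ref}
The switching rates have the form $\lambda_{ij}(t,x)=q_{ij}e^{\vartheta_{ij}(t,x)}$ for $i\neq j$.
\begin{enumerate}
\item \textbf{Coefficients.} The functions $b_i$, $\sigma_i$, $\sigma_i^{-1}$ and $\vartheta_{ij}$ are smooth on $[0,T]\times\R^d$, and bounded together with all their derivatives.
\item \textbf{Parameters.} We have $\eps\in(0,1]$. For a fixed constant $K$, we have $0\le q_{ij}\le K/\eps$, and the directed graph $\{(i,j):q_{ij}\ge e^{-K/\eps}\}$ is strongly connected.
\end{enumerate}
\end{assumption}

This includes any fixed irreducible matrix $q$, as well as fast and exponentially slow switching. Let $r_{ij}(s,x;t,y)$ be the transition density of $Z$. For $z=(x,i)$ and $z'=(y,j)$ set
\[
c(z,z')=c_{ij}(x,y):=-\log r_{ij}(0,x;T,y).
\]
By Theorem~\ref{thm:sc} below, $c$ is bounded from below and has quadratic growth. For $\rho,\nu\in\mathcal P(E)$ with finite second moments, \cite[Theorem~4.2]{Nutz} then gives the following. The functional $\int c\,d\pi+H(\pi\mid\rho\otimes\nu)$ has a unique minimizer $\pi^{\rho,\nu}$ among the couplings of $\rho$ and $\nu$. It has the form
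\begin{equation}\label{eq:form}
\pi^{\rho,\nu}(dz,dz')=e^{-c(z,z')-\varphi^\nu(z)-\psi^\nu(z')}\rho(dz)\,\nu(dz'),
\end{equation}
with $\varphi^\nu\in L^1(\rho)$ and $\psi^\nu\in L^1(\nu)$. It is the only coupling of this form with measurable potentials. We normalize $\int\varphi^\nu d\rho=0$.

The Schr\"odinger bridge from $\rho$ to $\mu$ is obtained by mixing the bridges of the reference process according to $\pi^{\rho,\mu}$ \cite{Leonard,EKRW}. This lifting preserves the relative entropy between couplings. All our entropy estimates therefore hold unchanged on path space.

\paragraph{Sinkhorn iteration.} Starting from a measurable $\psi^0:E\to\R$, set
\begin{equation}\label{eq:sink}
\varphi^{n+1}(z)=\log\int e^{-c(z,z')-\psi^n(z')}\mu(dz'),\qquad
\psi^{n+1}(z')=\log\int e^{-c(z,z')-\varphi^{n+1}(z)}\rho(dz),
\end{equation}
and $\pi^{k,n}:=e^{-c-\varphi^k-\psi^n}\rho\otimes\mu$. We call $\psi^0$ \emph{admissible} if $\varphi^1$ is finite $\rho$-a.e.\ and $H(\pi^{\rho,\mu}\mid\pi^{1,0})<\infty$. For instance, $\psi^0=0$ is admissible. The \emph{halving time} $N$ is the smallest $n\ge1$ such that
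\[
H(\pi^{\rho,\mu}\mid\pi^{n+1,n})\le\tfrac12H(\pi^{\rho,\mu}\mid\pi^{1,0})\qquad\text{for every admissible }\psi^0 .
\]

\subsection{Notations}

\noindent\textbf{Notation 1.} For a measure $\rho$ on $E$, we write $\rho_i$ for its restriction to regime $i$, seen as a measure on $\R^d$. We set $\bar\rho(i)=\rho_i(\R^d)$ and $\I_\rho=\{i:\bar\rho(i)>0\}$. For a coupling $\pi$, the mass of the pair of regimes $(i,j)$ is $\bar\pi(i,j)$. The symmetrized entropy is
\[
J(\mu,\nu):=H(\mu\mid\nu)+H(\nu\mid\mu).
\]

\noindent\textbf{Notation 2.} A \emph{cut} is a pair of sets $A\subset\I_\rho$, $B\subset\I_\mu$ other than $(\emptyset,\emptyset)$ and $(\I_\rho,\I_\mu)$. The pairs of regimes that \emph{cross} it form the set $\partial(A,B):=(A\times B^c)\cup(A^c\times B)$, with complements taken in $\I_\rho$ and $\I_\mu$. The cut is \emph{resonant} if $\bar\rho(A)=\bar\mu(B)$. The \emph{regime conductance} of the bridge is
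\begin{equation}\label{eq:Gamma}
\Gamma:=\min_{(A,B)}\bar\pi^{\rho,\mu}\bigl(\partial(A,B)\bigr)\ \ge\ \min_{(A,B)}|\bar\rho(A)-\bar\mu(B)| ,
\end{equation}
where both minima run over all cuts. The inequality holds because $\bar\pi(A\times B^c)-\bar\pi(A^c\times B)=\bar\rho(A)-\bar\mu(B)$ for every coupling $\pi$.

\medskip
\noindent\textbf{Notation 3.} The letter $C$ denotes constants $\ge1$ that may change from line to line. They may depend on $d,m,T,K$, on the functions $b,\sigma,\vartheta$, and on $\rho,\mu$. They never depend on $\eps$, on $q$, or on the initialization. The constants of Theorem~\ref{thm:sc} do not depend on $\rho,\mu$ either.

\subsection{Main Results for the Fully Observed Problem}

We begin with the coupled system.

\begin{theorem}[Semiconcavity]\label{thm:sc}
Let Assumption~\ref{as:ref} hold.
\begin{enumerate}
\item[(i)] Let $g:E\to[0,1]$ be measurable and not a.e.\ zero, and set $v_i(t,x)=-\eps\log\E[g(Z_T)\mid Z_t=(x,i)]$. For each $S\in(0,T]$ there is $C_S$, independent of $g$, $\eps$ and $q$, such that on $[0,T-S]\times\R^d$
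\[
\nabla^2v_i\preceq C_S(1+v_i)I_d,\qquad |\nabla v_i|^2\le C_S(1+v_i).
\]
\item[(ii)] The cost is finite and smooth, and for all $i,j,x,y$,
\begin{equation}\label{eq:cost}
\begin{gathered}
C^{-1}|x-y|^2-C\le\eps c_{ij}\le C(1+|x-y|^2),\qquad
\eps|\nabla c_{ij}|\le C(1+|x-y|),\\
\eps\nabla^2_{xx}c_{ij}\preceq C(1+|x-y|^2)I_d,\qquad
\eps\nabla^2_{yy}c_{ij}\preceq C(1+|x-y|^2)I_d .
\end{gathered}
\end{equation}
\end{enumerate}
\end{theorem}

Our assumption on the marginals concerns each regime separately.

\begin{definition}\label{def:reg}
A measure $\eta\in\mathcal P(\R^d)$ with a bounded density is \emph{regular} if the following hold with some constant $C_\eta$.
\begin{enumerate}
\item \textbf{Logarithmic Sobolev inequality (LSI).} For all $\zeta\in C_c^\infty(\R^d)$, $\Ent_\eta(\zeta^2)\le C_\eta\int|\nabla\zeta|^2d\eta$.
\item \textbf{Divergence equation.} For every bounded $u$ with $\int u\,d\eta=0$, there are vector fields $\xi_k\in C_c^\infty(\R^d;\R^d)$, converging in $L^2(\eta)$ to some $\xi$, such that
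\begin{equation}\label{eq:div}
\int\xi\cdot\nabla\zeta\,d\eta=\int u\zeta\,d\eta\quad\forall\zeta\in C_c^\infty(\R^d),\qquad
\sup_k\int(|\xi_k|^2+|\nabla\xi_k|^2)\,d\eta\le C_\eta\int u^2d\eta .
\end{equation}
\end{enumerate}
\end{definition}

\begin{assumption}\label{as:marg}
For every $i\in\I_\rho$ there is a regular measure $\eta$ with $C^{-1}\eta\le\rho_i\le C\eta$. The same holds for $\mu_j$, for every $j\in\I_\mu$.
\end{assumption}

\begin{example}\label{ex:reg}
The following measures are regular, as shown in the Appendix:
\begin{enumerate}
\item[(a)] a measure $e^{-U}dx$ on $\R^d$ satisfying an LSI, where $U$ is smooth and $U$ and $\nabla^2U$ are bounded from below;
\item[(b)] the uniform measure on a bounded connected Lipschitz domain;
\item[(c)] any strongly log-concave measure $e^{-U}dx$, where $U$ may be nonsmooth and may take the value $+\infty$.
\end{enumerate}
\end{example}

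The components may thus be Gaussians with different covariances, or have disjoint supports, or belong to the two compactly supported families considered in \cite{EKRW}. Unlike the Talagrand inequality in \cite{EKRW}, Assumption~\ref{as:marg} is imposed at both endpoints.

Under these assumptions the criterion of \cite{CCGT}, namely semiconcavity of $y\mapsto c_{ij}(x,y)+\psi^\mu(y,j)$, can fail for every $\eps$.

\begin{example}\label{ex:fail}
Take $d=m=2$, $T=1$, $b=0$, $\sigma=I_2$ and constant rates. Then $c_{ij}=|x-y|^2/(2\eps)$ up to constants depending on $(i,j)$. Let $\mu$ be the standard Gaussian measure in regime $1$. Let $\rho_1,\rho_2$ have equal masses and be proportional to the standard Gaussian measure on the cones $\{x_1\ge|x_2|\}$ and $\{-x_1\ge|x_2|\}$. The constants in the cost are absorbed by $\varphi^\mu$, so $\pi^{\rho,\mu}$ is invariant under reflecting $x_1,y_1$ and exchanging the initial regimes. Hence, at $y=(0,y_2)$,
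\[
\eps^2\partial^2_{y_1y_1}(c+\psi^\mu)=\Var(x_1\mid y)=\E[x_1^2\mid y]\ge\E[x_2^2\mid y].
\]
The conditional law is the tilt by $e^{x_2y_2/\eps}$ of a fixed measure under which $x_2$ is unbounded from above. The right-hand side therefore tends to $+\infty$ as $y_2\to\infty$.
\end{example}

We now state the stability estimate and the main theorem.

\begin{theorem}[Stability in relative entropy]\label{thm:stab}
Let Assumptions~\ref{as:ref} and~\ref{as:marg} hold. For every $\nu\in\mathcal P(E)$ with $J(\mu,\nu)<\infty$,
\[
J(\pi^{\rho,\mu},\pi^{\rho,\nu})\le\frac C\eps\Bigl(J(\mu,\nu)+\frac{\|\bar\mu-\bar\nu\|_{\rm TV}^2}{\Gamma}\Bigr).
\]
\end{theorem}

\begin{theorem}[Exponential convergence and its rate]\label{thm:exp}
Let Assumptions~\ref{as:ref} and~\ref{as:marg} hold. Then $\Gamma\ge e^{-C/\eps}$, and for every admissible $\psi^0$ and every $n\ge0$,
\begin{equation}\label{eq:rate}
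H(\pi^{\rho,\mu}\mid\pi^{n+2,n+1})\le H(\pi^{\rho,\mu}\mid\pi^{n+1,n+1})\le\Bigl(1-\frac{\eps\Gamma}C\Bigr)^nH(\pi^{\rho,\mu}\mid\pi^{1,0}).
\end{equation}
The halving time satisfies
\[
\frac1{C\,\Gamma}\le N\le\frac C{\eps\,\Gamma}.
\]
\end{theorem}

The factor $1/\eps$ cannot be removed from the upper bound; see Remark~\ref{rem:gauss}. We do not track the dependence of $C$ on $d$ and $m$.

We next identify the exponential order of $N$. Suppose that $\rho$ and $\mu$ have compact supports. Consider a sequence of parameters $(\eps,q)$ with $\eps\to0$ along which
\begin{equation}\label{eq:c0}
\eps c\to c^0\qquad\text{uniformly on }\supp\rho\times\supp\mu .
\end{equation}
By \eqref{eq:cost} and the Arzel\`a--Ascoli theorem, every sequence with $\eps\to0$ has such a subsequence. A \emph{Kantorovich pair} is a pair of continuous functions $(\Phi,\Psi)$ on the two supports that minimizes $\int\Phi\,d\rho+\int\Psi\,d\mu$ under the constraint
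\[
s(z,z'):=c^0(z,z')+\Phi(z)+\Psi(z')\ge0 .
\]
Uniqueness is understood up to the shifts $(\Phi+t,\Psi-t)$, $t\in\R$. Let $s_{ij}$ be the minimum of the slack $s$ over the pair of regimes $(i,j)$. We call the pair \emph{balanced} if
\[
\min_{(i,j)\in A\times B^c}s_{ij}=\min_{(i,j)\in A^c\times B}s_{ij}\qquad\text{for every resonant cut }(A,B).
\]

\begin{theorem}[Arrhenius law]\label{thm:arr}
Let Assumptions~\ref{as:ref} and~\ref{as:marg} hold, let $\rho,\mu$ have compact supports, and assume \eqref{eq:c0}. There is a unique balanced Kantorovich pair, and its slack satisfies
\[
\lim_{\eps\to0}\eps\log N=H_*:=\max_{(A,B)}\ \min_{(i,j)\in\partial(A,B)}s_{ij},
\]
where the maximum runs over all cuts. Moreover, $H_*=0$ if and only if the Kantorovich pair is unique.
\end{theorem}

\begin{corollary}[Resonance dichotomy]\label{cor:dich}
Let Assumption~\ref{as:ref} hold and fix the weights $\bar\rho,\bar\mu$.
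\begin{enumerate}
\item[(i)] If no cut is resonant, then $N\le C/\eps$ for any marginals with these weights that satisfy Assumption~\ref{as:marg}.
\item[(ii)] If some cut is resonant, there are marginals with these weights, uniform on a ball in each regime, such that $N\ge e^{1/\eps}$ for all small $\eps$ and all $q$.
\end{enumerate}
\end{corollary}

Resonance is non-generic, but it occurs in a natural situation: when $\bar\rho=\bar\mu$ and at least two regimes are charged. The following modification removes its effect. The first update in \eqref{eq:sink} computes the sum of the functions
\[
R_j(z)=\int e^{-c(z,(y,j))-\psi^n(y,j)}\mu_j(dy),\qquad j\in\I_\mu .
\]
At the start of each iteration, the \emph{regime-corrected} algorithm replaces $\psi^n(\cdot,j)$ by $\psi^n(\cdot,j)+t_j$, where $t\in\R^{\I_\mu}$ is an exact minimizer of the convex function
\begin{equation}\label{eq:coarse}
t\longmapsto\int\log\frac{\sum_je^{-t_j}R_j}{\sum_jR_j}\,d\rho+\sum_jt_j\bar\mu(j).
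\end{equation}
It then performs \eqref{eq:sink} and forms $\pi^{n+1,n}$ and $\pi^{n+1,n+1}$ as before. Once the $R_j$ are known, this step requires no further evaluation of the kernel.

\begin{theorem}[Optimal rate for all weights]\label{thm:corr}
Let Assumptions~\ref{as:ref} and~\ref{as:marg} hold. For every admissible $\psi^0$, the regime-corrected algorithm is well defined and satisfies \eqref{eq:rate} with $1-\eps/C$ in place of $1-\eps\Gamma/C$.
\end{theorem}

\begin{remark}\label{rem:general}
Sections~\ref{sec:stab} and~\ref{sec:arr} use nothing about the reference process except \eqref{eq:cost}. They apply in particular to $c_{ij}=|x-y|^2/(2\eps)$. Take as regimes the labels of the components of two mixtures on $\R^d$, and let $\psi^0$ be independent of the label. Then \eqref{eq:sink} is the classical Sinkhorn algorithm. It therefore contracts at rate $1-\eps/C$ between any two finite mixtures of regular measures with non-resonant weights.
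\end{remark}

\subsection{Main Result for the Partially Observed Problem}

In the partially observed problem of \cite{EKRW}, only the law $\mu_{\rm p}\in\mathcal P(\R^d)$ of $X_T$ is prescribed at time $T$. As shown there, it reduces to the EOT problem on $E\times\R^d$ with cost $\bar c_i=-\log\sum_je^{-c_{ij}}$. Denote its optimizers by $\gamma^{\rho,\mu_{\rm p}}$ and its Sinkhorn iterates by $\gamma^{k,n}$.

\begin{theorem}[Partial terminal observation]\label{thm:partial}
Let Assumption~\ref{as:ref} hold, and let $\rho$ and $\mu_{\rm p}\otimes\delta_1$ satisfy Assumption~\ref{as:marg}. Then, for every $\nu_{\rm p}$ with $J(\mu_{\rm p},\nu_{\rm p})<\infty$ and every admissible initialization,
\[
J(\gamma^{\rho,\mu_{\rm p}},\gamma^{\rho,\nu_{\rm p}})\le\frac C\eps J(\mu_{\rm p},\nu_{\rm p}),\qquad
H(\gamma^{\rho,\mu_{\rm p}}\mid\gamma^{n+1,n+1})\le\Bigl(1-\frac\eps C\Bigr)^nH(\gamma^{\rho,\mu_{\rm p}}\mid\gamma^{1,0}).
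\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:sc}}\label{sec:sc}

To treat the backward and forward equations together, we allow a zeroth-order term:
\begin{equation}\label{eq:sys}
\partial_th_i+\frac\eps2\Tr(a_i\nabla^2h_i)+b_i\cdot\nabla h_i+\sum_{j\ne i}\lambda_{ij}(h_j-h_i)-V_ih_i=0\qquad\text{on }[0,S]\times\R^d .
\end{equation}
Here $V_i$ is smooth and bounded with all its derivatives. Irreducibility is not used in the next lemma.

\begin{lemma}\label{lem:sc}
Let $h$ be a smooth solution of \eqref{eq:sys} with bounded derivatives and $0\le h\le M$. For each $i$, either $h_i(0,\cdot)\equiv0$, or $h_i(0,\cdot)>0$ everywhere and $\ell:=\eps^{-1}+\log(M/h_i(0,\cdot))$ satisfies
\[
\nabla^2\ell\preceq C\ell\,I_d,\qquad|\nabla\ell|^2\le C\ell/\eps .
\]
Here $C$ depends only on $d,m,S,K$ and the $C^2$ norms in $(t,x)$ of $b,\sigma,\sigma^{-1},\vartheta$ and $\eps V$.
\end{lemma}

\begin{proof}
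It suffices to treat the case $\inf h>0$. Indeed, the solution $\tilde h$ with terminal value $1$ is bounded above and below by positive constants. We can apply the result to $h+\delta\tilde h$ and let $\delta\to0$. The gradient bound says that $\sqrt{\eps\ell}$ is Lipschitz uniformly in $\delta$, which gives the stated alternative.

\emph{Step 1: the control problem.} All sums below run over the $j$ with $q_{ij}>0$. The function $v=\log(M/h)\ge0$ solves
\begin{equation}\label{eq:hjb}
\partial_tv_i+\frac\eps2\Tr(a_i\nabla^2v_i)+b_i\cdot\nabla v_i-\frac\eps2|\sigma_i^\top\nabla v_i|^2-\sum_j\lambda_{ij}(e^{v_i-v_j}-1)+V_i=0 .
\end{equation}
For a drift $\beta\in\R^d$ and rates $\gamma_j\ge0$, put
\[
L_i(t,x,\beta,\gamma)=\frac{|\sigma_i^{-1}(\beta-b_i)|^2}{2\eps}+\sum_j\Bigl(\gamma_j\log\frac{\gamma_j}{\lambda_{ij}}-\gamma_j+\lambda_{ij}\Bigr)+V_i .
\]
Minimizing over $(\beta,\gamma)$ and using \eqref{eq:hjb} shows that
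\begin{equation}\label{eq:verif}
\partial_tv_i+\frac\eps2\Tr(a_i\nabla^2v_i)+\beta\cdot\nabla v_i+\sum_j\gamma_j(v_j-v_i)+L_i(t,x,\beta,\gamma)\ge0,
\end{equation}
with equality for $\beta=b_i-\eps a_i\nabla v_i$ and $\gamma_j=\lambda_{ij}e^{v_i-v_j}$.

Fix $(x,i)$ and write $\ell=\ell(x)\ge1$. In this proof, $(X,I)$ denotes the switching diffusion started at $(x,i)$ with these optimal drift and rates and with diffusion coefficient $\sqrt\eps\sigma$. Let $\beta_s$ and $\gamma_{s,j}$ be its drift and rates at time $s$, and set
\[
\mathcal A_s=\eps^{-1}(1+|\beta_s|^2)+\sum_j\gamma_{s,j}.
\]

\emph{Step 2: an energy bound.} By It\^o's formula and \eqref{eq:hjb}, the process $\exp\bigl(\frac12v_{I_s}(s,X_s)+\int_0^s\Xi\bigr)$ is a positive local martingale, where, along $(X,I)$,
\[
\Xi=\frac\eps8|\sigma^\top\nabla v|^2+\frac12\sum_j\bigl(\sqrt{\gamma_j}-\sqrt{\lambda_{Ij}}\bigr)^2+\frac V2\ \ge\ \frac{\mathcal A}C-\frac C\eps .
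\]
Since $v\ge0$, we get $\E\exp\bigl(C^{-1}\int_0^S\mathcal A_s\,ds\bigr)\le e^{C\ell}$. Hence
\begin{equation}\label{eq:energy}
\Bigl\|\int_0^S\mathcal A_s\,ds\Bigr\|_{L^2}\le C\ell .
\end{equation}

\emph{Step 3: moving the starting point.} We perturb the continuous component and keep the same regime path $I$. Let $\kappa\in\{0,1\}$, let $\omega\in\R^d$ with $|\omega|\le1$, and let $\alpha$ be small with $\alpha\kappa\ge0$. Put
\[
\chi(s)=1-s/S,\qquad\tau(s)=s+\alpha\kappa\chi(s)^2 .
\]
Then $\tau$ maps $[0,S]$ onto $[\alpha\kappa,S]$, and $\dot\tau=1-2\alpha\kappa\chi/S\in[\frac12,1]$. Let $D^\alpha$ solve
\[
dD^\alpha_s=\sqrt\eps\,\Sigma_s(\alpha,D_s^\alpha)\,dW_s,\quad D_0^\alpha=\alpha\omega,\qquad
\Sigma_s(\alpha,D)=\frac{\sqrt{\dot\tau}\,\sigma_{I_s}(\tau,X_s+\chi D)-\sigma_{I_s}(s,X_s)}{\chi}.
\]
We have $\Sigma_s(0,0)=0$. Each derivative of the numerator in $(\alpha,D)$ produces a factor $\chi$, so the first and second derivatives of $\Sigma_s$ are bounded by $C$. In particular, when $\kappa=0$,
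\[
|\Sigma_s(\alpha,D)+\Sigma_s(-\alpha,D')|\le C(|D+D'|+|D|^2+|D'|^2).
\]
The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq:Dbounds}
\bigl\|\sup_s|D_s^\alpha|\bigr\|_{L^8}\le C|\alpha|,\qquad\text{and, if }\kappa=0,\quad\bigl\|\sup_s|D_s^\alpha+D_s^{-\alpha}|\bigr\|_{L^2}\le C\alpha^2 .
\end{equation}
The process $X^\alpha=X+\chi D^\alpha$ starts at $x+\alpha\omega$, ends at $X_S$, and satisfies
\[
dX^\alpha_s=(\beta_s-D_s^\alpha/S)\,ds+\sqrt{\eps\dot\tau}\,\sigma_{I_s}(\tau,X_s^\alpha)\,dW_s .
\]
Apply It\^o's formula to $v_{I_s}(\tau(s),X_s^\alpha)$ and use \eqref{eq:verif}, which is an equality when $\alpha=0$. The terminal value does not depend on $\alpha$, so
\begin{equation}\label{eq:compare}
v_i(\alpha\kappa,x+\alpha\omega)-v_i(0,x)\le\E\int_0^S\bigl[\Lambda_s(\alpha,D_s^\alpha)-\Lambda_s(0,0)\bigr]ds,
\end{equation}
where $\Lambda_s(\alpha,D)=\dot\tau L_{I_s}\bigl(\tau,X_s+\chi D,(\beta_s-D/S)/\dot\tau,\gamma_s/\dot\tau\bigr)$. Explicitly, with the coefficients of regime $I_s$ evaluated at $(\tau,X_s+\chi D)$,
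\[
\Lambda_s=\frac{|\sigma^{-1}(\beta_s-D/S-\dot\tau b)|^2}{2\eps\dot\tau}+\dot\tau V+\sum_j\Bigl[\gamma_{s,j}\Bigl(\log\frac{\gamma_{s,j}}{q_{I_sj}}-1\Bigr)-\gamma_{s,j}(\vartheta_{I_sj}+\log\dot\tau)+\dot\tau\lambda_{I_sj}\Bigr].
\]
The term containing $\log q$ does not depend on $(\alpha,D)$. Therefore the first and second derivatives of $\Lambda_s$ in $(\alpha,D)$ are bounded by $C(1+|D|^2)\mathcal A_s$.

\emph{Step 4: conclusion.} By \eqref{eq:energy}, \eqref{eq:Dbounds} and the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:compare} is at most $C|\alpha|\ell$. Thus $\partial_tv_i\le C\ell$ and $|\nabla v_i|\le C\ell$ at $(0,x)$.

Next take $\kappa=0$ and add the inequalities \eqref{eq:compare} for $\alpha$ and $-\alpha$. By Taylor's formula, the resulting integrand is at most
\[
C\mathcal A_s\Bigl(|D_s^\alpha+D_s^{-\alpha}|+\sum_\pm\bigl(|D_s^{\pm\alpha}|^2+|D_s^{\pm\alpha}|^4\bigr)\Bigr).
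\]
Its expected integral is at most $C\alpha^2\ell$. Hence $\nabla^2v_i\preceq C\ell I_d$ at $(0,x)$. Finally, \eqref{eq:hjb} gives
\[
\frac\eps2|\sigma_i^\top\nabla v_i|^2\le\partial_tv_i+\frac\eps2\Tr(a_i\nabla^2v_i)+b_i\cdot\nabla v_i+\sum_j\lambda_{ij}+V_i\le C\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
We use the following classical facts \cite[Chapter~9]{Friedman}. A uniformly parabolic system whose coefficients are smooth with bounded derivatives has a fundamental matrix. It is smooth for $s<t$, and solves the system in one pair of variables and the adjoint system in the other. The matrix and its derivatives satisfy Gaussian upper bounds, with constants depending only on the ellipticity, the bounds on the coefficients and their derivatives, and the length of the time interval. By It\^o's formula, the fundamental matrix of the backward system of \eqref{eq:ref} is $(r_{ij})$.

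The rescaled process $(\eps^{-1}X_{\eps t},I_{\eps t})$ has coefficients and rates that are bounded, with their derivatives, uniformly in $\eps$ and $q$. It is also uniformly elliptic. Hence $r_{ij}(s,x;t,y)\le M:=C\eps^{-d}$ when $t-s=\eps T/2$. By the Chapman--Kolmogorov equation, the same bound holds whenever $t-s\ge T/2$.

We apply Lemma~\ref{lem:sc} with $S=T/2$ to two functions. The first is $h_i(t,x)=r_{ij}(t,x;T,y)$, which solves \eqref{eq:sys} with $V=0$. The second is $h_j(t,y)=r_{ij}(0,x;T-t,y)$. By the forward equation, it solves a system of the form \eqref{eq:sys} with time-reversed coefficients, drift $\eps\dv a_j-b_j$, rate $\lambda_{kj}$ from $j$ to $k$, and
\[
V_j=\dv b_j-\frac\eps2\dv\dv a_j+\sum_{k\ne j}(\lambda_{jk}-\lambda_{kj}).
\]
The $C^2$ norm of $\eps V$ is at most $C$. So $\ell=\eps^{-1}+\log M+c_{ij}$ satisfies the conclusion of the lemma in $x$ and in $y$. Note that $\eps\ell-\eps c_{ij}$ is a constant bounded by $C$.

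It remains to estimate the size of $\ell$. Start the reference process from $(x,i)$. There is a path from $i$ to $j$ with fewer than $m$ jumps, each of rate at least $e^{-C/\eps}$, and the total jump rate is at most $C/\eps$. Hence $\mathbb P(I_T=j)\ge e^{-C/\eps}$. The exponential martingale inequality gives
\begin{equation}\label{eq:tail}
\mathbb P(|X_T-x|\ge R)\le2d\exp\bigl(-(R-C)_+^2/(C\eps)\bigr).
\end{equation}
Taking for $R$ a large constant, we find $y_0$ with $|y_0-x|\le C$ and $\eps\ell(x,y_0)\le C$. Thus $\ell(x,\cdot)$ is finite everywhere. Since $\sqrt{\eps\ell}$ is $C$-Lipschitz in $y$, we obtain $\sqrt{\eps\ell}\le C(1+|x-y|)$.

In the other direction, \eqref{eq:tail} shows that the unit ball around $y$ contains a point $y_1$ with $\sqrt{\eps\ell(x,y_1)}\ge|x-y|/C-C$. The Lipschitz bound transfers this inequality to $y$. Together with Lemma~\ref{lem:sc}, these bounds prove (ii).

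For (i), the function $h_i(t,x)=\E[g(Z_T)\mid Z_t=(x,i)]$ is positive. Indeed, the proof of (ii) applies on $[t,T]$ and shows that $r_{ij}(t,\cdot\,;T,\cdot)>0$. We conclude by Lemma~\ref{lem:sc} on $[t,t+S/2]$, with $M=1$ and $\eps\ell=1+v_i$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:stab}, \ref{thm:exp}, \ref{thm:corr} and~\ref{thm:partial}}\label{sec:stab}

From now on we write $\pi=\pi^{\rho,\mu}$, $\varphi=\varphi^\mu$ and $\psi=\psi^\mu$. We let $\pi(\cdot\mid z')$ be the conditional law of the initial point given the terminal point. For $z=(x,i)$ put
\[
w(z)=1+|x|,\qquad w_\pi(z')^2=w(z')^2+\int w^2\,d\pi(\cdot\mid z').
\]
An LSI implies Gaussian integrability \cite[Section~5.4]{BGL}. Together with the Jensen and Cauchy--Schwarz inequalities, this gives
\begin{equation}\label{eq:subg}
\int e^{w^2/C}d\rho\le2,\qquad\int e^{w_\pi^2/C}d\mu\le2 .
\end{equation}
We use repeatedly the entropy inequality $\int f\,dQ\le H(Q\mid P)+\log\int e^fdP$.

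We first work inside one regime. Fix $j\in\I_\mu$ and a regular measure $\eta$ comparable to $\mu_j$, and identify $y$ with $(y,j)$. Write
\[
\pi_y(dz)=e^{-c(z,y)-\varphi(z)-\psi(y)}\rho(dz).
\]
For $y,y'$ in a set of full $\eta$-measure,
\begin{equation}\label{eq:k}
k(y,y'):=H(\pi_y\mid\pi_{y'})=\psi(y')-\psi(y)+\int\bigl[c(z,y')-c(z,y)\bigr]\pi_y(dz).
\end{equation}
The potential cancels in the sum $k(y,y')+k(y',y)$. Since both terms are nonnegative, the gradient bound in \eqref{eq:cost} yields
\begin{equation}\label{eq:klip}
\eps k(y,y')\le C\bigl(w_\pi(y)+w_\pi(y')\bigr)|y-y'| .
\end{equation}
By Example~\ref{ex:fail}, $k$ need not be bounded by a multiple of $|y-y'|^2$. The next lemma shows that it behaves quadratically on average.

\begin{lemma}[Transport estimate]\label{lem:transport}
Let $|u|\le\frac12$ and $\int u\,d\eta=0$. There is a coupling $(Y_0,Y_1)$ of $\eta$ and $(1+u)\eta$ such that
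\[
\eps\,\E\,k(Y_0,Y_1)\le C\int u^2d\eta .
\]
\end{lemma}

\begin{proof}
Write $\|u\|^2=\int u^2d\eta$, and take $\xi,\xi_k$ as in \eqref{eq:div}. The curve $\eta_t=(1+tu)\eta$, $t\in[0,1]$, solves the continuity equation with the square-integrable velocity field $\xi/(1+tu)$. By the superposition principle \cite[Theorem~8.2.1]{AGS}, there is a random absolutely continuous curve $Y$ such that $Y_t$ has law $\eta_t$ and
\[
\dot Y_t=\frac{\xi(Y_t)}{1+tu(Y_t)}\qquad\text{for a.e. }t .
\]
Let $Z$ have conditional law $\pi_{Y_0}$ given this curve. The law of $Z$ is at most $C\rho$. Hence $U:=w(Z)+w(Y_0)+w(Y_1)$ satisfies $\E e^{U^2/C}\le2$.

\emph{Step 1: elimination of the potential.} We claim that
\begin{equation}\label{eq:ibp}
\E[\psi(Y_1)-\psi(Y_0)]=\int\psi u\,d\eta=-\E\bigl[\nabla_yc(Z,Y_0)\cdot\xi(Y_0)\bigr].
\end{equation}
For large $R$, let $\psi_R(y)=\log\int_{\{w\le R\}}e^{-c(z,y)-\varphi(z)}\rho(dz)$. This function is $C^1$, and its gradient has linear growth. By cutoff and mollification it is a valid test function in \eqref{eq:div}. As $R\to\infty$, it increases to $\psi\in L^1(\eta)$.

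Moreover, $-\nabla\psi_R(y)$ is the mean of $\nabla_yc(\cdot,y)$ under $\pi_y$ conditioned on $\{w\le R\}$. This conditioning does not increase the mean of $w$, so $\eps|\nabla\psi_R|\le Cw_\pi\in L^2(\eta)$. Dominated convergence proves \eqref{eq:ibp}.

Combining \eqref{eq:k} and \eqref{eq:ibp}, and then using the Hessian and gradient bounds in \eqref{eq:cost}, we get
\begin{equation}\label{eq:Ek}
\begin{aligned}
\eps\,\E\,k(Y_0,Y_1)&=\eps\,\E\bigl[c(Z,Y_1)-c(Z,Y_0)-\nabla_yc(Z,Y_0)\cdot\xi(Y_0)\bigr]\\
&\le C\,\E\bigl[U^2|Y_1-Y_0|^2\bigr]+C\,\E\bigl[U\,|Y_1-Y_0-\xi(Y_0)|\bigr].
\end{aligned}
\end{equation}

\emph{Step 2: both terms are quadratic in $u$.} Let $\zeta\in C_c^\infty$. The entropy inequality, the comparison $\Ent_{\eta_t}\le\frac32\Ent_\eta$ and the LSI give
\[
\E[U^2\zeta(Y_t)^2]\le C\Bigl(\Ent_{\eta_t}(\zeta^2)+\int\zeta^2d\eta_t\Bigr)\le C\int(\zeta^2+|\nabla\zeta|^2)\,d\eta .
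\]
Apply this to the components of $\xi_k$ and use Fatou's lemma. We obtain
\begin{equation}\label{eq:speed}
\int_0^1\E[U^2|\dot Y_t|^2]\,dt\le C\|u\|^2,
\end{equation}
which bounds the first term of \eqref{eq:Ek}. For the second term, write
\[
Y_1-Y_0-\xi(Y_0)=\int_0^1\bigl[\xi(Y_t)-\xi(Y_0)-t\,u(Y_t)\dot Y_t\bigr]dt .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:speed}, $\int_0^1\E[|u(Y_t)|\,U|\dot Y_t|]\,dt\le C\|u\|^2$. In the same way,
\[
\E\bigl[U|\xi_k(Y_t)-\xi_k(Y_0)|\bigr]\le\int_0^1\E\bigl[|\nabla\xi_k(Y_s)|\,U|\dot Y_s|\bigr]ds\le C\|u\|^2 .
\]
Letting $k\to\infty$ gives the same bound for $\xi$, and completes the proof.
\end{proof}

We now use this estimate in dual form. Let
\[
\Theta(s)=e^s-1-s,\qquad\Theta^*(p)=(1+p)\log(1+p)-p\quad(p\ge-1).
\]
These nonnegative convex functions are conjugate to each other. They satisfy $|s|\le1+\Theta(s)$ and $\min(s^2,1)\le C\Theta(s)$. The next lemma says that nearly optimal potentials differ from the optimal ones by nearly a constant in each regime.

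\begin{lemma}[Concentration in each regime]\label{lem:conc}
Let $C_0\ge1$. Let $F\in L^1(\rho)$ and $G\in L^1(\mu)$ satisfy
\[
G(z')=-\log\int e^F\,d\pi(\cdot\mid z'),\qquad\D:=-\eps\Bigl(\int F\,d\rho+\int G\,d\mu\Bigr)\le C_0 .
\]
Then there are numbers $\beta_j$ such that, with $C$ also depending on $C_0$,
\[
\int\Theta\Bigl(\frac{\eps G-\beta_j}C\Bigr)d\mu_j\le C\D,\qquad j\in\I_\mu .
\]
The same statement holds with the roles of the two endpoints exchanged.
\end{lemma}

\begin{proof}
Both \eqref{eq:cost} and Assumption~\ref{as:marg} are symmetric in the endpoints, so we only prove the first statement. Fix $j$ and $\eta$ as above, and put $\tilde G(z')=-\int F\,d\pi(\cdot\mid z')$. Jensen's inequality gives $\tilde G\ge G$, and $\eps\int(\tilde G-G)\,d\mu=\D$. Together with the entropy inequality, this yields
\begin{equation}\label{eq:dual}
\eps\int(\tilde G-G)\,d\eta\le C\D,\qquad G(y')\le\tilde G(y)+k(y,y'),
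\end{equation}
for all $y,y'$ in a set of full measure. We work on this set.

\emph{Step 1: a quadratic bound.} Integrate \eqref{eq:dual} against the coupling of Lemma~\ref{lem:transport}. For every $u$ as in that lemma,
\[
\eps\int Gu\,d\eta\le C\D+C_1\int u^2d\eta .
\]
Let $v=\eps G-\beta_j$, and let $u$ be the truncation of $v/(2C_1)$ to $[-\frac12,\frac12]$. By the intermediate value theorem we can choose $\beta_j$ so that $\int u\,d\eta=0$. Since $C_1u^2\le\frac12vu$, we obtain $\int vu\,d\eta\le2C\D$. Therefore
\begin{equation}\label{eq:huber}
\int\min(v^2,|v|)\,d\eta\le C\D .
\end{equation}
This proves the lemma if $\D=0$, so assume $\D>0$.

\emph{Step 2: the upper tail.} Put $p=\D/(4C_0)\le\frac14$ and $\tilde v=\eps\tilde G-\beta_j$. By \eqref{eq:dual} and \eqref{eq:huber}, $\eta(\tilde v>M)\le C\D/M$ for $M\ge2$. Fix a constant $M$ for which this is at most $p/2$. By \eqref{eq:subg}, we can take $R=C\sqrt{\log(1/p)}$ such that
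\begin{equation}\label{eq:R}
\int_{\{w_\pi>R\}}e^{w_\pi^2/C}d\eta\le p/2 .
\end{equation}
The set $\mathcal S=\{\tilde v\le M,\ w_\pi\le R\}$ satisfies $\eta(\mathcal S^c)\le p$. Let $d_{\mathcal S}$ be the distance to $\mathcal S$. Since $|y|\le w_\pi(y)$, we have $d_{\mathcal S}\le R+w_\pi$. By \eqref{eq:dual} and \eqref{eq:klip}, $v\le M+C(R+w_\pi)d_{\mathcal S}$. Consequently,
\begin{equation}\label{eq:vcases}
v\le M+Cw_\pi^2\ \text{ on }\{w_\pi>R\},\qquad v\le M+CR\min(d_{\mathcal S},2R)\ \text{ on }\{w_\pi\le R\}.
\end{equation}

For $\delta>0$, consider $\zeta=\exp(\delta R\min(d_{\mathcal S},2R))-1$. It is bounded and Lipschitz, so the LSI applies to it. It vanishes on $\mathcal S$, and $|\nabla\zeta|\le\delta R(1+\zeta)\mathbf 1_{\mathcal S^c}$ almost everywhere. By Jensen's inequality and the LSI,
\[
\log\frac1p\int\zeta^2d\eta\le\Ent_\eta(\zeta^2)\le C\delta^2R^2\Bigl(\int\zeta^2d\eta+p\Bigr).
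\]
As $R^2=C\log(1/p)$, a small constant $\delta$ gives $\int\zeta^2d\eta\le p$. Hence $\int_{\mathcal S^c}(1+\zeta)^2d\eta\le4p$.

Since $\{v>M\}\subset\mathcal S^c$, this bound together with \eqref{eq:R} and \eqref{eq:vcases} gives
\[
\int_{\{v>M\}}e^{v/C}d\eta\le Cp\le C\D .
\]
On $\{v\le M\}$ we have $\Theta(v/C)\le C\min(v^2,|v|)$, and \eqref{eq:huber} applies. Finally, $\mu_j\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $J=J(\mu,\nu)$, $\pi^\nu=\pi^{\rho,\nu}$ and $\nu=(1+u)\mu$. Put $F=\varphi-\varphi^\nu$, $G=\psi-\psi^\nu$ and
\[
\pi':=\frac{\pi^\nu}{1+u}=e^{F+G}\pi .
\]
The second marginal of $\pi'$ is $\mu$. Its first marginal $\rho'$ satisfies
\[
H(\rho'\mid\rho)\le H(\pi'\mid\pi^\nu)=H(\mu\mid\nu)\le J .
\]
By \eqref{eq:subg} and the entropy inequality, $\int w_\pi^2\,d\nu+\int w^2d\rho'\le C(1+J)$. In particular $\nu$ has a finite second moment, as required in \eqref{eq:form}.

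\emph{Step 1: rough bounds.} Since $\int\varphi^\nu d\rho=0$ and $c\ge-C/\eps$, we have
\[
\int\psi^\nu d\nu=-\int c\,d\pi^\nu-H(\pi^\nu\mid\rho\otimes\nu)\le C/\eps .
\]
Apply Jensen's inequality to $\psi^\nu=\log\int e^{-c-\varphi^\nu}d\rho$ and $\varphi^\nu=\log\int e^{-c-\psi^\nu}d\nu$. This gives
\[
\eps\psi^\nu\ge-Cw^2,\qquad\eps\varphi^\nu\ge-C(w^2+J).
\]
The inequality $H(\pi^\nu(\cdot\mid z')\mid\rho)\ge0$ then yields
\[
\eps\psi^\nu(z')\le CJ+C\int w^2\,d\pi^\nu(\cdot\mid z').
\]
The last integral has mean $\int w^2d\rho$ under $\nu$, and mean $\int w^2d\rho'$ under $\mu$. In the case $\nu=\mu$, the same bounds give $\eps\varphi\ge-Cw^2$ and $\eps|\psi|\le Cw_\pi^2$. We conclude that
\begin{equation}\label{eq:rough}
\eps\|\varphi\|_{L^1(\rho)}+\eps\|\psi\|_{L^1(\mu)}\le C,\qquad
\eps\|F\|_{L^1(\rho)}+\eps\|G\|_{L^1(\mu+\nu)}\le C(1+J).
\end{equation}
Since $\pi$ and $\pi^\nu$ have the same first marginal,
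\begin{equation}\label{eq:Jid}
J(\pi,\pi^\nu)=J+\int Gu\,d\mu\le\frac C\eps(1+J).
\end{equation}
This proves the theorem when $J\ge1$. From now on $J\le1$, so that $\D:=\eps H(\pi\mid\pi^\nu)\le C$.

\emph{Step 2: inside the regimes.} The pair $(F,G)$ satisfies the hypothesis of Lemma~\ref{lem:conc}, because $\pi'$ has second marginal $\mu$. Its deficit is $\eps H(\pi\mid\pi')=\D-\eps H(\mu\mid\nu)\le\D$. The pair $(G+\log(1+u),F)$ satisfies the hypothesis with the endpoints exchanged, because $\pi^\nu$ has first marginal $\rho$. Its deficit is $\D$. Hence there are numbers $\alpha_i,\beta_j$ and a constant $C_2\ge1$ such that the functions
\[
f(x,i)=\frac{\eps F(x,i)-\alpha_i}{C_2},\qquad g(y,j)=\frac{\eps G(y,j)-\beta_j}{C_2}
\]
satisfy
\begin{equation}\label{eq:fg}
\int\Theta(f)\,d\rho+\int\Theta(g)\,d\mu\le C\D .
\end{equation}
By \eqref{eq:rough} and $|s|\le1+\Theta(s)$, we also have $|\alpha_i|+|\beta_j|\le C$.

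\emph{Step 3: between the regimes.} By convexity of $\Theta$,
\[
\int\Theta\Bigl(\frac{\eps(F+G)}{C_2}\Bigr)d\pi\le\eps\int\Theta(F+G)\,d\pi=\eps H(\pi\mid\pi')\le\D .
\]
On the pair of regimes $(i,j)$ we have $\alpha_i+\beta_j=\eps(F+G)-C_2f-C_2g$, and the left-hand side is bounded. Using $\min(s^2,1)\le C\Theta(s)$ and \eqref{eq:fg}, we get
\[
\sum_{i,j}\bar\pi(i,j)(\alpha_i+\beta_j)^2\le C\D .
\]
Every cut is crossed by a pair with $\bar\pi(i,j)\ge\Gamma/m^2$. These pairs therefore form a connected bipartite graph on $\I_\rho\sqcup\I_\mu$. Summing along paths in this graph gives
\begin{equation}\label{eq:osc}
\max_{j,j'}|\beta_j-\beta_{j'}|\le C\sqrt{\D/\Gamma}.
\end{equation}

\emph{Step 4: the integral of $gu$.} Let $\delta\in(0,\frac12)$. By Young's inequality, for $s\in\R$ and $p\ge-\delta$,
\begin{equation}\label{eq:young}
sp\le\delta\Theta(s)+\delta\Theta^*(p/\delta)\le\delta\Theta(s)+C_\delta\Theta^*(p).
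\end{equation}
Let $\mathcal B=\{u<-\delta\}$. Since $\int\Theta^*(u)\,d\mu=H(\nu\mid\mu)\le J$, we obtain
\[
\int_{\mathcal B^c}gu\,d\mu\le C\delta\D+C_\delta J,\qquad\mu(\mathcal B)\le C_\delta J .
\]

On $\mathcal B$ we have $gu\le g^-$, and we bound $g^-$ through the other endpoint. The inequality $H(\pi'(\cdot\mid z')\mid\pi(\cdot\mid z'))\ge0$ gives $-G(z')\le\int F^+d\pi'(\cdot\mid z')$. Hence
\[
g^-(z')\le C+\int f^+\,d\pi'(\cdot\mid z').
\]
Let $p\rho$ be the first marginal of the restriction of $\pi'$ to $E\times\mathcal B$. Then $0\le p\le d\rho'/d\rho$ and $\int p\,d\rho=\mu(\mathcal B)$. Considering separately the cases $p\le2$ and $p>2$, we see that
\[
\Theta^*(p)\le p+C\,\Theta^*\Bigl(\frac{d\rho'}{d\rho}-1\Bigr).
\]
Thus $\int\Theta^*(p)\,d\rho\le\mu(\mathcal B)+CH(\rho'\mid\rho)\le C_\delta J$. By \eqref{eq:young} and \eqref{eq:fg},
\[
\int_{\mathcal B}gu\,d\mu\le C\mu(\mathcal B)+\int f^+p\,d\rho\le C\delta\D+C_\delta J .
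\]

\emph{Step 5: conclusion.} By \eqref{eq:Jid}, \eqref{eq:osc} and Step~4,
\begin{align*}
\eps J(\pi,\pi^\nu)&=\eps J+C_2\int gu\,d\mu+\sum_j\beta_j\bigl(\bar\nu(j)-\bar\mu(j)\bigr)\\
&\le C\delta\D+C_\delta J+C\sqrt{\D/\Gamma}\,\|\bar\mu-\bar\nu\|_{\rm TV},
\end{align*}
where $C$ does not depend on $\delta$. Choose $\delta$ with $C\delta\le\frac14$, and bound the last term by $\frac14\D+C\|\bar\mu-\bar\nu\|_{\rm TV}^2/\Gamma$. Since $\D\le\eps J(\pi,\pi^\nu)<\infty$, the terms in $\D$ are absorbed by the left-hand side.
\end{proof}

The lower bound on $N$ rests on the classical linearization of the algorithm; see \cite{Knight} for matrices.

\begin{lemma}\label{lem:lin}
Suppose that $N<\infty$. For all $f\in L^2(\rho)$ and $g\in L^2(\mu)$,
\[
\Var_\mu(g)\le4N\int\bigl(g(z')-f(z)\bigr)^2\,\pi(dz,dz').
\]
\end{lemma}

\begin{proof}
Let $\mathcal K:L^2(\mu)\to L^2(\rho)$ be the conditional expectation under $\pi$ given the initial point. The operator $\mathcal M=\mathcal K^*\mathcal K$ is self-adjoint, with spectrum in $[0,1]$. Take $g$ bounded and start from $\psi^0=\psi-tg$, which is admissible. The differences $F^n=\varphi-\varphi^n$ and $G^n=\psi-\psi^n$ satisfy
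\[
F^{n+1}=-\log\mathcal Ke^{G^n},\qquad G^{n+1}=-\log\mathcal K^*e^{F^{n+1}} .
\]
For fixed $n$ and $t\to0$, it follows that $G^n=t\mathcal M^ng+O(t^2)$ uniformly, and
\[
H(\pi\mid\pi^{n+1,n})=\int\bigl(\log\mathcal Ke^{G^n}-\mathcal KG^n\bigr)d\rho=\frac{t^2}2\bigl\langle(1-\mathcal M)\mathcal M^{2n}g,g\bigr\rangle+O(|t|^3).
\]
By the definition of $N$ and the density of bounded functions, $(1-\mathcal M)(\frac12-\mathcal M^{2N})\ge0$. So the spectrum of $\mathcal M$ lies in $[0,2^{-1/(2N)}]\cup\{1\}$.

If $\mathcal Mg=g$, then $g(z')=\mathcal Kg(z)$ for $\pi$-a.e.\ $(z,z')$. As $\pi$ is equivalent to $\rho\otimes\mu$, such a $g$ is constant. Hence, for every $g\in L^2(\mu)$,
\[
\langle(1-\mathcal M)g,g\rangle\ge\bigl(1-2^{-1/(2N)}\bigr)\Var_\mu(g)\ge\frac{\Var_\mu(g)}{4N}.
\]
Finally, $\langle(1-\mathcal M)g,g\rangle=\min_f\int(g-f)^2d\pi$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exp} and~\ref{thm:corr}]
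Apply Jensen's inequality to $\bar\pi(i,j)=\iint e^{-c-\varphi-\psi}d\rho_i\,d\mu_j$. By \eqref{eq:cost} and \eqref{eq:rough}, $\bar\pi(i,j)\ge e^{-C/\eps}$ for all $i\in\I_\rho$ and $j\in\I_\mu$. Hence $\Gamma\ge e^{-C/\eps}$.

\emph{The correction is well defined.} The function \eqref{eq:coarse} is $C^1$, and is unchanged when a constant is added to all the $t_j$. Normalize $\min_jt_j=t_{j_0}=0$, and let $t_*=\max_jt_j$. The integrand is at least $\max\{\log(R_{j_0}/\sum_jR_j),-t_*\}$. By dominated convergence, its integral is at least $-o(t_*)$ as $t_*\to\infty$. The linear term is at least $t_*/C$. So a minimizer exists. The first-order condition says that the terminal regime weights of $\pi^{n+1,n}$ equal $\bar\mu$.

\emph{The upper bounds.} We treat both algorithms at once. Let $\nu_n$ be the second marginal of $\pi^{n+1,n}$, and put
\[
H_n=H(\pi\mid\pi^{n+1,n}),\qquad H_n'=H(\pi\mid\pi^{n+1,n+1}).
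\]
The correction changes the potentials by bounded functions, so $H_0<\infty$ in both cases. The chain rule gives $H_n-H_n'=H(\mu\mid\nu_n)$.

For $n\ge1$, let $\rho_n$ be the first marginal of $\pi^{n,n}$. Then $H(\rho\mid\rho_n)\le H'_{n-1}<\infty$, by induction. The function $\log(d\pi^{n+1,n}/d\pi^{n,n})$ is the sum of $\log(d\rho/d\rho_n)\in L^1(\rho)$, a bounded function of $z$, and $-t_j$. The last two terms are absent for the uncorrected algorithm. In both cases this function has the same integral under $\pi$ and under $\pi^{n+1,n}$. Therefore
\[
H'_{n-1}-H_n=H(\pi^{n+1,n}\mid\pi^{n,n})\ge H(\nu_n\mid\mu).
\]
Thus $H_n'\le H_n\le H'_{n-1}$ and $J(\mu,\nu_n)\le H'_{n-1}-H'_n$.

By the characterization \eqref{eq:form}, $\pi^{n+1,n}=\pi^{\rho,\nu_n}$. Theorem~\ref{thm:stab} now gives
\[
H_n'\le H_n\le\Lambda\,(H'_{n-1}-H'_n),\qquad n\ge1 .
\]
For the Sinkhorn algorithm we may take $\Lambda=C/(\eps\Gamma)$, by Pinsker's inequality. For the corrected algorithm we may take $\Lambda=C/\eps$, because $\bar\nu_n=\bar\mu$. Hence $H'_n\le\frac\Lambda{1+\Lambda}H'_{n-1}$. This proves \eqref{eq:rate}, the upper bound on $N$, and Theorem~\ref{thm:corr}.

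\emph{The lower bound.} Let $(A,B)$ be a cut attaining $\Gamma$. If $B=\emptyset$ or $B=\I_\mu$, then $\Gamma\ge\min_{i\in\I_\rho}\bar\rho(i)$, and $N\ge1$ suffices. Otherwise, Lemma~\ref{lem:lin} with $f=\mathbf 1_{\{i\in A\}}$ and $g=\mathbf 1_{\{j\in B\}}$ gives $\bar\mu(B)\bar\mu(B^c)\le4N\Gamma$.
\end{proof}

\begin{remark}\label{rem:gauss}
Take $m=d=T=1$, $b=0$, $\sigma=1$ and standard Gaussian marginals, so that $\Gamma=1$. Then $\pi$ is Gaussian, with correlation $r\in(0,1)$ given by $1-r^2=\eps r$. Lemma~\ref{lem:lin} with $g=y$ and $f=rx$ gives $N\ge1/(4\eps)$, in agreement with \cite{CDV}. The correction is trivial when $m=1$. So the order in $\eps$ is optimal in Theorem~\ref{thm:exp}, Corollary~\ref{cor:dich}(i) and Theorems~\ref{thm:corr} and~\ref{thm:partial}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
The weights $p_j=e^{\bar c_i-c_{ij}}$ sum to one, and
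\[
\min_jc_{ij}-\log m\le\bar c_i\le\min_jc_{ij},\qquad\nabla\bar c_i=\sum_jp_j\nabla c_{ij},\qquad\nabla^2\bar c_i\preceq\sum_jp_j\nabla^2c_{ij}.
\]
Hence $\bar c$ satisfies \eqref{eq:cost}. As in \cite{EKRW}, place all terminal marginals in regime $1$. The term $\|\bar\mu-\bar\nu\|_{\rm TV}$ then vanishes. The proofs of Theorems~\ref{thm:stab} and~\ref{thm:exp} apply to the cost $\bar c$, with $\Lambda=C/\eps$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:arr} and Corollary~\ref{cor:dich}}\label{sec:arr}

\begin{proof}[Proof of Theorem~\ref{thm:arr}]
\emph{Step 1: limits of the potentials.} We use the versions of the potentials given by $\varphi=\log\int e^{-c-\psi}d\mu$ and $\psi=\log\int e^{-c-\varphi}d\rho$. By \eqref{eq:cost}, $\eps\varphi$ and $\eps\psi$ are uniformly bounded and Lipschitz in each regime on the compact supports. Along a subsequence they converge uniformly to some $(\Phi,\Psi)$, and $\pi$ converges weakly to a coupling $\pi^0$.

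Let $s=c^0+\Phi+\Psi$. The density of $\pi$ with respect to $\rho\otimes\mu$ is $e^{-(s+o(1))/\eps}$, uniformly on the supports. Laplace's method gives
\begin{equation}\label{eq:laplace}
\eps\log\bar\pi(i,j)\to-s_{ij}.
\end{equation}
In particular $s\ge0$. The form of the density also shows that $\pi^0$ is concentrated on $\{s=0\}$. Therefore $\int\Phi\,d\rho+\int\Psi\,d\mu=-\int c^0d\pi^0$, and this number is a lower bound for the value of every feasible pair. So $(\Phi,\Psi)$ is a Kantorovich pair, and the slack of every Kantorovich pair vanishes on $\supp\pi^0$.

For a resonant cut we have $\bar\pi(A\times B^c)=\bar\pi(A^c\times B)$. By \eqref{eq:laplace}, the pair $(\Phi,\Psi)$ is balanced. Define $H_*$ from this pair. Then \eqref{eq:laplace} gives $\eps\log\Gamma\to-H_*$, and Theorem~\ref{thm:exp} gives $\eps\log N\to H_*$ along the subsequence.

\emph{Step 2: the other Kantorovich pairs.} Let $(\Phi',\Psi')$ be any Kantorovich pair, with slack $s'$. Since $\supp\pi^0$ projects onto $\supp\mu$, we have $\Psi'=\max_{z\in\supp\rho}(-c^0(z,\cdot)-\Phi'(z))$. Apply Lemma~\ref{lem:conc} with
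\[
F=\varphi-\Phi'/\eps,\qquad G=\psi-\log\int e^{-c-\Phi'/\eps}d\rho .
\]
By Laplace's method, $\eps G\to\Psi-\Psi'$ pointwise and boundedly. Both pairs are optimal, so $\D\to0$. The lemma and continuity show that $\Psi-\Psi'$ equals a constant $\beta_j$ on the support of each $\mu_j$. By symmetry, $\Phi'-\Phi$ equals a constant $\alpha_i$ on the support of each $\rho_i$. Hence
\[
s'_{ij}=s_{ij}+\alpha_i-\beta_j,\qquad\text{and}\qquad\alpha_i=\beta_j\ \text{ whenever }\bar\pi^0(i,j)>0 .
\]

Suppose that the two pairs differ by more than a shift, so that these constants are not all equal. Let $t$ be the largest of them, and put $A=\{i:\alpha_i=t\}$ and $B=\{j:\beta_j=t\}$. This is a cut, and $\pi^0$ gives no mass to the pairs that cross it. So it is resonant. Since $(\Phi,\Psi)$ is balanced,
\[
\min_{A\times B^c}s'_{ij}>\min_{A\times B^c}s_{ij}=\min_{A^c\times B}s_{ij}>\min_{A^c\times B}s'_{ij}\ge0 .
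\]
Thus $(\Phi',\Psi')$ is not balanced, and $H_*>0$. In particular the balanced pair is unique, so the limit in Step~1 holds along the whole sequence.

\emph{Step 3: the converse.} Suppose that $H_*>0$ and that it is attained at the cut $(A,B)$. Then $\pi^0$ gives no mass to $\partial(A,B)$, so the cut is resonant. The pair $(\Phi+H_*\mathbf 1_A,\Psi-H_*\mathbf 1_B)$ is feasible and has the same value as $(\Phi,\Psi)$. It is not a shift of $(\Phi,\Psi)$, so uniqueness fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Part (i) follows from \eqref{eq:Gamma} and Theorem~\ref{thm:exp}.

For (ii), let $(A,B)$ be a resonant cut, and take two unit balls whose centres are at distance $R$. Let the components indexed by $A$ and $B$ be uniform on the first ball, and all the others uniform on the second. Consider any sequence satisfying \eqref{eq:c0}. By \eqref{eq:cost}, $c^0\ge R^2/C-C$ on the pairs of regimes that cross the cut, and $c^0\le C$ on the others. Here $C$ does not depend on $R$.

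Let $(z_1,z_1')$ have regimes in $A\times B^c$, and let $(z_2,z_2')$ have regimes in $A^c\times B$. Since $s(z_1,z_2')+s(z_2,z_1')\ge0$,
\[
s(z_1,z_1')+s(z_2,z_2')\ge c^0(z_1,z_1')+c^0(z_2,z_2')-c^0(z_1,z_2')-c^0(z_2,z_1')\ge R^2/C-C .
\]
Fix $R$ so that the right-hand side is at least $4$. For the balanced pair, the minima of $s$ over $A\times B^c$ and over $A^c\times B$ are equal, so both are at least $2$. Hence $H_*\ge2$. Every sequence of parameters with $\eps\to0$ has a subsequence satisfying \eqref{eq:c0}, so the claim follows from Theorem~\ref{thm:arr}.
\end{proof}

\appendix
\section{Proof of Regularity of the Measures in Example~\ref{ex:reg}}

Let $u$ be bounded and not a.e.\ zero, with $\int u\,d\eta=0$.

\medskip
\emph{(a)} Suppose that $\nabla^2U\succeq-K'I_d$ with $K'\ge0$. The operator $\mathcal L=\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\eta)$ \cite[Section~3.2]{BGL}. The LSI gives it a spectral gap. Hence $-\mathcal L\theta=u$ has a solution with $\int|\nabla\theta|^2d\eta\le C\int u^2d\eta$. Choose $\theta_k\in C_c^\infty$ converging to $\theta$ in the graph norm. The integrated Bochner formula gives
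\[
\int|\nabla^2\theta_k|^2d\eta\le\int(\mathcal L\theta_k)^2d\eta+K'\int|\nabla\theta_k|^2d\eta .
\]
So the fields $\xi_k=\nabla\theta_k$, for large $k$, satisfy \eqref{eq:div}. The constant depends only on $K'$ and on the LSI constant.

\medskip
\emph{(b)} On a bounded connected Lipschitz domain $\Omega$, the LSI follows from the Sobolev and Poincar\'e inequalities \cite[Section~6.2]{BGL}. Bogovski\u\i's theorem \cite[Theorem~III.3.1]{Galdi} provides $\xi\in H_0^1(\Omega;\R^d)$ with $-\dv\xi=u$ and $\|\xi\|_{H^1}\le C\|u\|_{L^2}$. Such a field is an $H^1$ limit of fields in $C_c^\infty(\Omega;\R^d)$.

\medskip
\emph{(c)} Write $U=\frac\kappa2|x|^2+U_0$, with $\kappa>0$ and $U_0$ convex and lower semicontinuous. Take the largest $n$-Lipschitz minorant of $U_0$, mollify it at scale $n^{-2}$, and subtract $1/n$. For large $n$ this gives smooth convex functions $U_n\le U_0$ that converge pointwise to $U_0$ and have a common affine minorant. The probability measures $\eta_n\propto e^{-\kappa|x|^2/2-U_n}dx$ converge to $\eta$ in total variation, and $\eta\le2\eta_n$ for large $n$. By the Bakry--\'Emery criterion they satisfy an LSI with a common constant, which passes to $\eta$.

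Apply (a) to $\eta_n$ and the function $u\,d\eta/d\eta_n$, with $K'=0$. We obtain fields $\xi^n\in C_c^\infty$ such that
\[
\int(|\xi^n|^2+|\nabla\xi^n|^2)\,d\eta_n\le C\int u^2d\eta,\qquad\int\xi^n\cdot\nabla\zeta\,d\eta_n\to\int u\zeta\,d\eta\quad\forall\zeta\in C_c^\infty .
\]
Both statements remain true with $\eta$ in place of $\eta_n$, because $\eta\le2\eta_n$ and $\|1-d\eta/d\eta_n\|_{L^2(\eta_n)}\to0$. A subsequence of $(\xi^n)$ converges weakly in $L^2(\eta)$. By Mazur's lemma, suitable convex combinations converge strongly, and they satisfy \eqref{eq:div}.

\end{document}
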